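# Local Minima and Plateaus of Three-Layer Perceptrons for Almost All Training Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Fukumizu and Amari gave a condition for the replication of a hidden unit to turn a local minimum into a local minimum or a saddle of a larger network. Their theorem concerns one output, assumes a positive definite Hessian, leaves singular semidefinite splitting matrices undecided, and covers only the points that it constructs. We remove these restrictions for tanh networks with biases and almost all training data, with no relation imposed between the numbers of samples, inputs and hidden units. With one output, the Hessian and all splitting matrices are nonsingular at every irreducible critical point of positive error. This yields a necessary and sufficient condition for an arbitrary parameter to be a local minimum. With several outputs, we determine exactly when replication gives a local minimum; in particular, the residual matrix must have rank one. The main tool is Ax's theorem on the exponential differential equation.

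## 1 Introduction

A perceptron contains all the smaller perceptrons, and its error surface inherits their critical points. Fukumizu and Amari ([1]) showed that replicating a hidden unit gives a line of critical points. Suppose that the original point has a positive definite Hessian. Their main theorem says that the line contains segments of local minima if a certain *splitting matrix* is definite, and consists of saddles if it is indefinite. They asked what happens with several outputs, and whether this structure is the only source of plateaus.

Later work treats many copies, several outputs and deep networks ([2],[3],[4]). Zhang, Zhang and Luo ([5]) described the critical sets that represent a given function. Most recently, Ding, Li and Sun ([6]) classified the points obtained from any number of copies of a unit, for one output and a definite or indefinite splitting matrix, without assuming a definite Hessian. For a singular semidefinite matrix their results are partial. All these works start from a given critical point, and do not decide which degenerate cases occur for typical data.

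Nondegeneracy is known after adding a suitable regularizer ([7]), and on non-redundant parameters for typical regression problems ([8]). The usual argument perturbs the target. It needs the derivatives of the network with respect to its parameters to be linearly independent on the inputs, which is impossible when parameters outnumber samples.

This paper treats the unregularized error on a finite sample of any size. For almost all data and one output, we prove that the degenerate cases never occur and that the hierarchical construction accounts for every redundant local minimum of positive error. We also obtain the criterion for several outputs. The sign conditions in these criteria are those of [1] and [6]. What is new is that they are exhaustive, together with the nondegeneracy and rank statements behind this.

We use Ax's theorem ([9]) to construct derivations, as Kirby did for exponential fields ([10]). That theorem has also been applied recently to the finiteness of critical points of Gaussian mixtures ([11],[12]).

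Section 2 fixes the notation. Section 3 determines the critical points, and Section 4 the local minima. Section 5 concludes, and the longer proofs are in the Appendix.

## 2 Structure of the parameter space

### 2.1 Basic definitions

A network with $L\ge1$ inputs, $H$ hidden units and $M$ outputs computes

$$f(x;\theta)=v_0+\sum_{j=1}^H v_j\,\varphi(w_j\cdot\tilde x),\qquad \tilde x=(1,x),\quad \varphi=\tanh, \tag{1}$$

where $v_j\in\mathbb R^M$ and $w_j\in\mathbb R^{L+1}$. The error on data $(x_\nu,y_\nu)_{\nu=1}^N$ is

$$E_H(\theta)=\sum_{\nu=1}^N\ell(y_\nu,f(x_\nu;\theta)). \tag{2}$$

We assume that $\ell(y,z)\ge0$ is of class $C^2$ and vanishes exactly for $y=z$, that $\partial_z^2\ell$ is positive definite, and that $\partial_y\partial_z\ell$ is invertible. Examples are the squared error and the logistic cross entropy of [1] minus its minimum value.

Let $X$, $\tilde X$, $Y$, $F=F(\theta)$ and $R$ be the matrices whose $\nu$th rows are $x_\nu$, $\tilde x_\nu$, $y_\nu$, $f(x_\nu;\theta)$ and $\partial_z\ell(y_\nu,f(x_\nu;\theta))$. We call $R$ the *residual matrix*. It is nonzero exactly when the error is positive.

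Functions and products of vectors in $\mathbb R^N$ are taken componentwise, and a dot denotes the inner product. Put $\mathbf 1=(1,\dots,1)^T$ and $t(w)=\varphi(\tilde Xw)$. "Almost all data" refers to Lebesgue measure on the pairs $(X,Y)$, a space of dimension $n_0=N(L+M)$.

### 2.2 Hierarchical structure

We identify parameters that differ by permutations of units or by sign flips $(v_j,w_j)\mapsto(-v_j,-w_j)$. A weight $w$, or a unit having it, is *constant* if the last $L$ components of $w$ vanish. A parameter is *irreducible* if no unit is constant, no $v_j$ with $j\geq1$ is zero, and $w_j\ne\pm w_k$ for $j\neq k$.

Every $\theta$ has an irreducible *reduction* $\theta_*$ that computes the same function. To obtain it, absorb the constant units into $v_0$, merge units whose weights agree up to sign, and delete units with zero output weight. We write $h$ for the number of units of $\theta_*$, and $\zeta_j,u_j$ for its output and input weights.

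Conversely, replace each unit $j$ of $\theta_*$ by $m_j\ge1$ *copies*

$$(v_{jk},w_{jk})=(\lambda_{jk}\zeta_j,\;u_j),\qquad \sum_{k=1}^{m_j}\lambda_{jk}=1. \tag{3}$$

We denote the result by $\theta_\lambda$ and call the $\lambda_{jk}$ *shares*. Adding a single copy gives the embedding $\gamma_\lambda$ of [1]. The splitting matrix of unit $j$ is

$$A_j=\sum_{\nu=1}^N(R\zeta_j)_\nu\,\varphi''(u_j\cdot\tilde x_\nu)\,\tilde x_\nu\tilde x_\nu^T. \tag{4}$$

## 3 Critical points

### 3.1 The critical point equations

Given $(X,R)$, call a pair $(w,v)$ *admissible* if

$$R^Tt(w)=0,\qquad \tilde X^T\big((Rv)\,\varphi'(\tilde Xw)\big)=0. \tag{5}$$

A parameter is critical if and only if $R^T\mathbf 1=0$ and all its units are admissible. These conditions are linear in $v$ and invariant under sign flips, so reduction and replication preserve criticality.

A *node* is a nonconstant $w$ such that $(w,v)$ is admissible for every $v$. If $R=re^T$ has rank one, a nonconstant admissible pair with $e\cdot v\ne0$ gives a node. For constant $w$, the second equation of (5) reads $X^TRv=0$.

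### 3.2 Nondegeneracy of critical points

**Theorem 1.** *For almost all data, the following hold for every $h\geq0$ and every irreducible critical point $\theta_*$ of $E_h$ with positive error.*

1. *We have $X^TR\ne0$. If $\operatorname{rank}R\ge2$, there is no node.*
2. *If $\operatorname{rank}R=1$, no row of $R$ vanishes, and the nodes are exactly the $\pm u_j$ with $R\zeta_j\ne0$. For these $j$ the matrices $A_j$ are nonsingular, and the vectors $t(u_j)$ together with $\mathbf 1$ are linearly independent.*
3. *If $M=1$, then $h\le N-2$, and all the $A_j$ and the Hessian of $E_h$ at $\theta_*$ are nonsingular.*

Appendix A contains the proof. A first consequence is a converse to the constructions of critical points in [1] and [5].

**Theorem 2.** *Let $M=1$. For almost all data and every $H$, the critical points of $E_H$ with positive error are exactly the points $\theta_\lambda$, with $\theta_*$ as in Theorem 1, completed to width $H$ by units satisfying $v=0$ and $R^Tt(w)=0$.*

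*Proof.* Such points satisfy (5). Conversely, let $\theta$ be critical with reduction $\theta_*$. A unit of $\theta$ with $v\neq0$ is nonconstant, since $X^TR\ne0$. Its weight is therefore a node, and equals some $\pm u_j$ by Theorem 1. ∎

## 4 Local minima

### 4.1 A necessary and sufficient condition

We say that $\lambda$ satisfies the *sign condition* if, for every $j$ with $m_j\ge2$, one of the following holds:

- $A_j$ is positive definite and all the shares $\lambda_{jk}$ are positive;
- $A_j$ is negative definite, one share $\lambda_{jk}$ is positive, and the others are negative.

**Theorem 3.** *Let $M=1$. For almost all data, every $H$ and every $\theta$ with $E_H(\theta)>0$, the point $\theta$ is a local minimum if and only if $\theta=\theta_\lambda$, where $\theta_*$ is an irreducible critical point with positive definite Hessian and $\lambda$ satisfies the sign condition. All other critical points of positive error are saddles.*

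The next theorem allows any number of outputs. That a replicated weight must be a node is essentially the obstruction found in [2] and [3].

**Theorem 4.** *For any $M$, almost all data and every $H$, the following hold.*

1. *At a reducible local minimum of $E_H$ with positive error, $R$ has rank one, and every input weight is, up to sign, an input weight of the reduction.*
2. *Let $\theta_*$ be irreducible, with positive error and $h<H$ units. Then $\theta_\lambda$ is a local minimum of $E_H$ if and only if $\theta_*$ is a local minimum of $E_h$, $R$ has rank one, and $\lambda$ satisfies the sign condition.*

Both theorems are proved in Appendix B.

### 4.2 Plateaus

Let $M=1$, and take data for which the theorems hold. A critical point of positive error with singular Hessian is necessarily reducible, and Theorem 2 lists all reducible critical points. Thus, at finite parameters and positive error, the hierarchy is the only source of degenerate critical points. Every reducible local minimum of positive error is joined to a saddle by a segment of constant error: move one share to zero. So the escape mechanism described in [1] is present at all of them.

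An irreducible local minimum of positive error gives local minima at every larger width if some $A_j$ is definite, and at no larger width otherwise. Since $h\le N-2$, the set of functions realized by local minima of positive error is the same for all $H\ge N-1$.

### 4.3 Remarks

An exceptional set of data is needed: if the inputs lie in a hyperplane, every $A_j$ is singular. The results transfer to the logistic activation by a linear change of parameters. Unlike the theorem of [1], Theorem 1 does not hold for all smooth activations. For $\varphi=\exp$, for example, (5) forces the first row of $A_j$ to vanish.

## 5 Conclusion

For almost all data and one output, the condition of Fukumizu and Amari extends to a classification of all local minima, at every width and sample size. With several outputs, their embedding is governed by the same sign condition together with the requirement that the residual matrix have rank one.

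We have not estimated the probability that $A_j$ is definite, nor treated parameters at infinity. For $M\ge2$ and copies whose output weights are not proportional, Theorem 4 gives only a necessary condition.

# Appendix

## A Proof of Theorem 1

### A.1 Reduction to an analytic family

"Definable" means definable in the real exponential field, which is o-minimal ([13]). We use three standard consequences. Witnesses of a definable property can be chosen definably. Dimensions of base and fibres add. A definable set is a finite union of analytic cells on which given definable functions are analytic ([14]).

For $R\ne0$ with $R^T\mathbf 1=0$, let $\mathcal N(X,R)\subset\mathbb R^{N\times M}$ be the span of all matrices $\mathbf 1v^T$ and all $t(w)v^T$ with $(w,v)$ admissible. At a critical point, $F\in\mathcal N(X,R)$.

**Proposition 1.** *The triples $(X,R,F)$ with $F\in\mathcal N(X,R)$ satisfy the following, outside a definable set of dimension less than $n_0$.*

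*(a) We have $X^TR\ne0$. If there is a node, then $\operatorname{rank}R=1$.*

*(b) If $R=re^T$, then all $r_\nu\ne0$, and*

$$B(w)=\tilde X^T\operatorname{diag}\big(r\varphi''(\tilde Xw)\big)\tilde X$$

*is nonsingular at every node. The vector $\mathbf 1$ and the vectors $t(w)$, for the nodes taken up to sign, are linearly independent.*

*(c) If $R=re^T$, each of these $t(w)$ has a nonzero coefficient in the expansion of $Fe$ in the vectors of (b).*

*Deduction of Theorem 1.* The map $(X,Y,F)\mapsto(X,R,F)$ is a local $C^1$ diffeomorphism. The preimage of the exceptional set is thus a countable union of $C^1$ manifolds of dimension less than $n_0$, and it projects to a null set of data. For all other data, assertions 1 and 2 follow from the proposition and the formulas

$$Fe=(e\cdot\zeta_0)\mathbf 1+\sum_j(e\cdot\zeta_j)t(u_j),\qquad A_j=(e\cdot\zeta_j)B(u_j).$$

Let $M=1$. The $h+1$ independent vectors in assertion 2 are orthogonal to $r$, so $h\le N-2$. Consider the open set of $(\theta_*,X,Y)$ on which the $A_j$ are nonsingular and $\mathbf 1,t(u_1),\dots,t(u_h)$ are independent. At a zero of $\nabla E_h$ in this set, the Hessian is

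$$J^T\operatorname{diag}(\partial_z^2\ell)\,J+\operatorname{diag}(0,A_1,\dots,A_h),$$

where $J=\partial F/\partial\theta_*$ and the zero block belongs to the $\zeta_j$.

Suppose that $\delta$ annihilates the image of the derivative of $\nabla E_h$ with respect to $(\theta_*,X,Y)$. Varying $Y$ gives $J\delta=0$. Varying $\theta_*$ then shows that the $u$-components of $\delta$ vanish, and independence gives $\delta=0$. The zero set is therefore a $C^1$ manifold of dimension $n_0$. Its projection to $(X,Y)$ is singular exactly where the Hessian is singular. Sard's theorem, applied for each $h$, proves assertion 3. ∎

We turn to Proposition 1. Its assertions are definable, since $\mathcal N$ is spanned by at most $NM$ generators and a failure of (a) or (b) is witnessed by at most $N$ nodes.

Take a definable set of pairs $(X,R)$ with $\dim\mathcal N=d$. It contains an analytic manifold $U$ of the same dimension on which finitely many analytic admissible pairs $(w_j,v_j)$, together with the $\mathbf 1v^T$, generate $\mathcal N$. Differentiate $R^Tt(w_j)=0$ along a tangent vector with $dX=0$, and multiply by $v_j^T$. By (5), $dR\perp t(w_j)v_j^T$. Hence $dR\in\mathcal N^\perp$, and $\dim U\le n_0-d$. If equality holds, then

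$$X:U\to\mathbb R^{N\times L}\ \text{ is a submersion whose fibres have tangent spaces }\mathcal N^\perp. \tag{6}$$

This dimension bound shows that (c) follows from (b), since (c) only excludes finitely many proper subspaces of each $\mathcal N$.

It remains to rule out a manifold $U$ satisfying (6) on which one fixed assertion in (a) or (b) fails everywhere. We include the witnessing nodes among the $w_j$. Shrinking $U$ to a coordinate box, we may assume that the following do not vary on $U$: the rank of $R$, the set $S$ of its nonzero rows, which $w_j$ are nodes, and which $w_j$ agree up to sign.

### A.2 Moving the inputs with fixed residuals

The following lemma is the central step of Ax's theorem ([9]; see also [10], Section 6), in dual form.

**Lemma 1.** *Let $K$ be a field of characteristic zero, $\Delta$ a set of derivations of $K$, and $K_0$ their common kernel. Let finitely many $z_i\in K$ and $g_i\in K^\times$ satisfy $Dg_i=2g_iDz_i$ for $D\in\Delta$. Let $\Lambda$ be the space of rational vectors $q$ with $q\cdot z\in K_0$. For every vector $\varepsilon$ over $K$ orthogonal to $\Lambda$, there is a derivation $D$ of $K$, zero on $K_0$, with*

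$$Dg_i/(2g_i)=Dz_i+\varepsilon_i\quad\text{for all } i.$$

*Proof.* We use the following fact on Kähler differentials ([15], Proposition 4). If $c_k\in K_0$ are linearly independent over $\mathbb Q$ and $\sum c_k\,da_k/a_k+db=0$ in $\Omega_{K/K_0}$, then the $a_k$ are algebraic over $K_0$.

Put $\omega_i=dg_i/(2g_i)-dz_i$. Each $D\in\Delta$ acts on differentials by $a\,db\mapsto Da\,db+a\,d(Db)$, and this action kills $\omega_i$. The space of linear relations among the $\omega_i$ is thus stable under $\Delta$, so its reduced echelon basis has entries in $K_0$.

Write a basis relation as $\sum c_kq_k$, with integer vectors $q_k$ and $\mathbb Q$-independent $c_k\in K_0$. By the quoted fact, the monomials $g^{q_k}$ are algebraic over $K_0$. They are therefore killed by $\Delta$, and $q_k\in\Lambda$. Hence $\omega_i\mapsto\varepsilon_i$ is a well-defined linear map. Any linear extension to $\Omega_{K/K_0}$ gives the required derivation. ∎

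Let $K$ be the fraction field of the ring of analytic functions on $U$. All derivations of $K$ below vanish on $\mathbb R$. We call the $K$-combinations of coordinate derivatives *analytic*. By (6), the entries of $X$ are algebraically independent, and analytic derivations take arbitrary values on them. Put

$$z_j=\tilde Xw_j,\quad t_j=\tanh z_j,\quad g_j=e^{2z_j}=\frac{1+t_j}{1-t_j},\quad \tau_j(D)=\frac{Dg_j}{2g_j}=\frac{Dt_j}{1-t_j^2}.$$

Let $\Lambda$ be the space of rational arrays $q=(q_{j\nu})$ with $q\cdot z\in\mathbb R$. For integer $q\in\Lambda$ the monomial $g^q$ is a real constant, so $\tau(D)\perp\Lambda$ for every derivation $D$.

Analytic derivations satisfy $\tau(D)=Dz$. Applying Lemma 1 and subtracting an analytic derivation, we obtain for every $\varepsilon\perp\Lambda$ a derivation with

$$DX=0,\qquad \tau_j(D)=\tilde X\,Dw_j+\varepsilon_j. \tag{7}$$

Call $D$ a *transport* if $DR=0$ and every $\tau_j(D)$ lies in the column space $\operatorname{col}\tilde X$. Transports form a vector space over $K$.

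**Lemma 2.** *For every $\xi\in K^{N\times L}$ there is a transport with $DX=\xi$.*

*Proof.* Take an analytic $\partial$ with $\partial X=\xi$, and add the derivation (7) with $\varepsilon=-\partial z$. The sum $D$ has $DX=\xi$ and $\tau_j(D)\in\operatorname{col}\tilde X$. Apply $D$ to $R^T\mathbf 1=0$ and $R^Tt_j=0$. As before, (5) shows that $DR$ is orthogonal to the generators of $\mathcal N$.

By (6), some analytic $\partial'$ has $\partial'X=0$ and $\partial'R=DR$. Since $\tau_j(\partial')=\tilde X\partial'w_j$, the difference $D-\partial'$ is a transport. ∎

### A.3 A single node

Choose a constant vector $v$ such that $r=Rv$ has $r_\nu\ne0$ in $K$ for all $\nu\in S$. In A.3 and A.4 we retain only the samples in $S$, and write $N$ for their number. Among the $w_j$ we retain only the nodes, one from each sign class. We redefine $\Lambda$ for this smaller array; (7) remains valid by the same argument. We keep the transports already constructed.

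With $\rho_j=r(1-t_j^2)$, we have

$$r\cdot\mathbf 1=0,\qquad r\cdot t_j=0,\qquad \tilde X^T\rho_j=0. \tag{8}$$

If there is a node, the last equation gives $N\ge L+2$. Let $\mathcal G$ be the $K$-span of the transports and their commutators. It kills every element of $K$ that all transports kill.

**Lemma 3.** *Fix a node and omit its index.*

1. *The matrix $B$ is nonsingular, the $t_\nu$ are distinct, and $N\ge4$. A transport with $DX=\xi$ has $\tau(D)=-\tilde XB^{-1}(0,\xi^T\rho)$.*
2. *The space $\tau(\mathcal G)$ equals $T=\{\tau:\rho\cdot\tau=(\rho t)\cdot\tau=0\}$, of dimension $N-2$.*
3. *For every nonempty proper set $I$ of samples, $\sum_{\nu\in I}r_\nu t_\nu\ne0$. In particular, $t_\nu\ne0$.*
4. *If $D\in\mathcal G$ and $\tau(D)\ne0$, then $D\rho$ is not proportional to $\rho$. Every homogeneous real polynomial vanishing at $\rho$ vanishes on $\mathbf 1^\perp$.*

*Proof.* (1) Let $P$ be the space of $p\in K^{L+1}$ with $\tilde Xp=\tau(D)$ for some transport $D$. When $Dr=0$, we have $D\rho=-2\rho t\,\tau(D)$. Differentiating the last equation of (8) gives

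$$Bp+(0,\xi^T\rho)=0. \tag{9}$$

By Lemma 2, $BP=0\oplus K^L$, so $\dim P\ge L$. Note also that $t_\mu=t_\nu$ implies $P\perp\tilde x_\mu-\tilde x_\nu$.

Put $\iota=(1,0,\dots,0)^T$, and suppose that $\iota\in P$. Then some transport has $Dt=1-t^2$. Applying it repeatedly to $r\cdot t=0$ gives $r\cdot t^m=0$ for all $m\ge0$. By the Vandermonde determinant, $r$ sums to zero on each class of equal $t_\nu$, so each class has at least two members. As $N\geq3$, two different pairs of samples satisfy $t_\mu=t_\nu$. For $L=1$ this is impossible, since the node is nonconstant. For $L\ge2$ the two differences $x_\mu-x_\nu$ are independent, which gives $\dim P\le L-1$, a contradiction.

Hence $K^{L+1}=P\oplus K\iota$, and $B$ is injective on $P$. The $t_\nu$ are distinct, since $P\perp\tilde x_\mu-\tilde x_\nu$ would now force $x_\mu=x_\nu$. By (8), $r$ is orthogonal to $\mathbf 1,t,t^2$, so $N\ge4$.

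Suppose that $\iota^TB\iota=0$. Then $B\iota$ is orthogonal to both $\iota$ and $P$, so it vanishes; that is, $\tilde X^T(\rho t)=0$. For $s\perp\rho$, a transport with $\xi=(s,0,\dots,0)$ has $p=0$ by (9), and so kills $t$ and $\rho$. Applying it gives $s\perp\rho t$. Thus $\rho t$ is proportional to $\rho$, although the $t_\nu$ are distinct. Therefore $B\iota\notin BP$, and $B$ is onto. The formula for $\tau(D)$ is (9).

(2) Differentiating $r\cdot t=0$ and $\mathbf 1\cdot\rho=0$ gives $\tau(\mathcal G)\subset T$. For $s\perp\rho$, take a transport $D_1$ with $D_1X=(s,0,\dots,0)$, so that $\tau(D_1)=0$. Take a transport $D_2$ with $\tau(D_2)=\tilde Xp$, where $p=(p_0,1,0,\dots,0)^T\in P$. Then

$$\tau([D_1,D_2])=D_1\tau(D_2)-D_2\tau(D_1)=s+\tilde XD_1p.$$

Since $\operatorname{col}\tilde X=\tilde XP+K\mathbf 1$, we get $\rho^\perp\subset\tau(\mathcal G)+K\mathbf 1$. Hence $\dim\tau(\mathcal G)\ge N-2=\dim T$.

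(3) Suppose that $\sum r_\nu f_\nu(t_\nu)=0$ for real rational functions $f_\nu$. Applying $\mathcal G$ and using part 2, we find $a,b\in K$ with

$$f_\nu'(t_\nu)=a+bt_\nu\quad\text{for all }\nu. \tag{10}$$

If $\sum_Ir_\nu t_\nu=0$, the indicator vector of $I$ would equal $a\mathbf 1+bt$. But that vector takes either one value or $N$ values.

(4) If $D\rho$ is proportional to $\rho$ and $\tau(D)\neq0$, then $\tau(D)$ is proportional to $1/t$. Hence $\sum r_\nu(1/t_\nu-t_\nu)=0$. By (10), the $N\geq4$ distinct elements $t_\nu$ all satisfy $bt_\nu^3+(a+1)t_\nu^2+1=0$, which is impossible.

It follows that $D\mapsto(D(\rho_\nu/\rho_1))_{2\le\nu\le N-1}$ has rank $N-2$ on $\mathcal G$; the last ratio is determined by $\mathbf 1\cdot\rho=0$. These $N-2$ ratios are therefore algebraically independent over $\mathbb R$, which is the last assertion. ∎

### A.4 Several nodes

Call two nodes *parallel* if their vectors $\rho_j$ are proportional. For a set $C$ of nodes, write $\tau_C=(\tau_j)_{j\in C}$.

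**Lemma 4.** *Let $C$ consist of $m$ parallel nodes, and let $\rho$ be one of their vectors $\rho_j$. Let $\Lambda'\subset\mathbb Q^{C\times N}$ be a subspace whose $K$-span contains $u\rho^T$ for some $u\ne0$. If $\mathcal D$ is a $K$-space of derivations with $\tau_C(\mathcal D)\perp\Lambda'$, then $\dim\tau_C(\mathcal D)\le m$.*

*Proof.* Write $1-t_{j\nu}^2=\kappa_jp_\nu$, with one $\kappa_j$ equal to $1$. The $\kappa_j$ are distinct. Indeed, if $\kappa_j=\kappa_k$, then $t_{k\nu}=\pm t_{j\nu}$ for each $\nu$. Adding $r\cdot t_j=0$ and $r\cdot t_k=0$, and using Lemma 3(3), shows that the sign does not depend on $\nu$. Then $w_k=\pm w_j$, so $k=j$.

Consider the linear map $u\mapsto u\beta^T \bmod\Lambda'$. Its $m\times m$ minors are homogeneous polynomials in $\beta$ with rational coefficients, and they vanish at $\rho$. By Lemma 3(4) they vanish on $\mathbf 1^\perp$. So for each $\mu\ne\nu$ there is a nonzero $u\in\mathbb Q^C$ such that

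$$\sum_{j\in C}u_j\big(\tau_{j\mu}(D)-\tau_{j\nu}(D)\big)=0\qquad(D\in\mathcal D).$$

Restrict to the derivations that kill all $\kappa_j$, a subspace of codimension at most $m-1$. There $\tau_{j\nu}=-\pi_\nu/(2t_{j\nu})$, where $\pi_\nu=Dp_\nu/p_\nu$. For the pair $\mu,\nu$ and its vector $u$, the relation becomes

$$\sigma_\mu\pi_\mu=\sigma_\nu\pi_\nu,\qquad \sigma_i=\sum_ju_j/t_{ji}.$$

If $p_\nu$ is transcendental over $\mathbb Q(\kappa)$, the square roots of the pairwise coprime polynomials $1-\kappa_jp_\nu$ are linearly independent over $\mathbb Q(\kappa,p_\nu)$, and so $\sigma_\nu\ne0$. Otherwise $\pi_\nu=0$. In both cases $\pi_\mu$ and $\pi_\nu$ satisfy a nontrivial linear relation that does not depend on $D$. As this holds for all pairs, the vectors $\pi$ span a space of dimension at most one. The lemma follows. ∎

**Lemma 5.** *The vector $\mathbf 1$ and the vectors $t_j$ of the nodes are linearly independent over $K$.*

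*Proof.* They lie in $r^\perp$. If they are dependent, there is thus a relation $c_0\mathbf 1+\sum c_jt_j=0$ involving between $1$ and $N-1$ nodes.

A derivation as in (7) satisfies $Dr\cdot\mathbf 1=0$ and $Dr\cdot t_j+\rho_j\cdot\varepsilon_j=0$. Hence $\sum c_j\,\rho_j\cdot\varepsilon_j=0$ for all $\varepsilon\perp\Lambda$. In other words, the array $a$ with rows $c_j\rho_j$ lies in $\Lambda\otimes K$. Among all nonzero vectors $(c_j)$ with this last property, choose one whose support $J$ has least cardinality. Then $|J|\le N-1$, and the vectors with this property supported in $J$ form a line.

*Case 1: all nodes in $J$ are parallel.* Let $\mathcal D$ be the space of all derivations of $K$, and consider the map $\tau\mapsto(\rho_j\cdot\tau_j)_{j\in J}$ on $\tau_J(\mathcal D)$. By (7), its image contains every $(\rho_j\cdot\varepsilon_j)_{j\in J}$ with $\varepsilon\perp\Lambda$. These vectors form the annihilator of the line just described, of dimension $|J|-1$. The kernel contains $\tau_J(\mathcal G)$, of dimension at least $N-2$.

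Lemma 4, applied to the elements of $\Lambda$ supported in the rows $J$, gives $(|J|-1)+(N-2)\le|J|$. This contradicts $N\ge4$.

*Case 2: $J$ contains at least two parallel classes.* Then $N>L+2$ by (8). Let $\Lambda^*\supset\Lambda$ be the space of rational arrays orthogonal to $\tau(D)$ for all transports $D$. The corresponding monomials in $g$ are killed by all transports, so $\tau(\mathcal G)\perp\Lambda^*$.

Let $\alpha$ be a vector of $N$ new indeterminates. We claim that

$$\sum_j(\rho_j\cdot\varepsilon_j)\,\frac{q_j\cdot\alpha}{\rho_j\cdot\alpha}=0 \tag{11}$$

for every array $\varepsilon\perp\Lambda^*$ over $K$ and every $q\in\Lambda^*\otimes K$ whose rows satisfy $\tilde X^Tq_j=0$.

To prove this, choose transports $D_{\nu l}$ for which $D_{\nu l}X$ is the $(\nu,l)$ matrix unit. Extend them by $D_{\nu l}\alpha=0$, and put $D_l=\sum_\nu\alpha_\nu D_{\nu l}$. The span of $\alpha$ and $\operatorname{col}\tilde X$ is stable under every $D_l$. Hence the matrix $G$ whose columns form its reduced echelon basis satisfies $D_lG=0$.

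For each node adjoin a vector $b_j$ of $L+2$ further indeterminates, and extend $D_l$ by $G\,D_lb_j=\tau_j(D_l)$. Put $z_j'=Gb_j$. Then $D_lg=2g\,D_lz'$, so Lemma 1 applies to $(z',g)$ and $\Delta=\{D_1,\dots,D_L\}$. Its relation space is $\Lambda^*$, because by Lemma 3(1) the value $\tau(D)$ of a transport depends linearly on $DX$.

We obtain a derivation $D$ with $\tau_j(D)=Dz'_j+\varepsilon_j$ that kills $r$, $G$, and $q'\cdot z'$ for all $q'\in\Lambda^*$. Write $Dz'_j=G\,Db_j\equiv\sigma_j\alpha$ modulo $\operatorname{col}\tilde X$. Differentiating $r\cdot t_j=0$ gives $\sigma_j=-(\rho_j\cdot\varepsilon_j)/(\rho_j\cdot\alpha)$. Now $q\cdot Dz'=0$ is exactly (11).

Fix a parallel class $C$ of $J$. Write $a_j=u_j\rho$ for $j\in C$, where $\rho=\rho_i$ for some $i\in C$. On transports, $\tau_i$ takes values in a space of dimension $L<N-2$. Choose an element of $\mathcal G$ with $\tau_i$ outside that space, and subtract a transport with the same value on $X$. By Lemma 3(4), the result $D'$ has $D'X=0$, and $D'\rho$ is not proportional to $\rho$.

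Since $\Lambda$ is rational and $D'X=0$, the array $q=D'a$ is allowed in (11). Its rows outside $J$ are zero. The terms with $j\in C$ sum to an element of $K$ plus

$$\Big(\sum_{j\in C}u_j\,\rho\cdot\varepsilon_j\Big)\frac{D'\rho\cdot\alpha}{\rho\cdot\alpha}.$$

No other term has a pole along $\rho\cdot\alpha=0$. The coefficient in parentheses therefore vanishes for every $\varepsilon\perp\Lambda^*$. Thus $u\rho^T$, extended by zero rows, lies in $\Lambda^*\otimes K$.

Apply Lemma 4 to $\mathcal G$ and the elements of $\Lambda^*$ supported in the rows $C$. With Lemma 3(2), it gives $|C|\ge N-2$. As there are at least two classes, $2(N-2)\le|J|\le N-1$. This again contradicts $N\ge4$. ∎

### A.5 Completion of the proof of Proposition 1

We show that no assertion in (a) or (b) can fail throughout $U$.

If $X^TR=0$, Lemma 2 gives $\xi^TR=0$ for all $\xi$, contrary to $R\ne0$.

Suppose that there is a node, and let $r'$ be any column of $R$. For $s\perp\rho$, a transport with $DX=(s,0,\dots,0)$ kills $t$ on $S$, by Lemma 3(1). Applying it to $\tilde X^T(r'(1-t^2))=0$ gives $s\perp r'(1-t^2)$. Hence $r'$ is proportional to $r$, and $R$ has rank one.

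Let $R=re^T$. Lemmas 3 and 5 exclude a singular $B(w)$ and dependent nodes. Finally, suppose that $\nu\notin S$, and let $\chi$ be the $\nu$th coordinate vector. By (6), $\chi e^T\in\mathcal N$. Multiplying by $e$ expresses $\chi$ as a combination of $\mathbf 1$ and the vectors $t_j$ of the nodes. Restriction to $S$ gives a nontrivial relation at every point of $U$, contrary to Lemma 5. ∎

## B Proof of Theorems 3 and 4

We need a standard generic growth property; compare [16].

**Lemma 6.** *For almost all data, every local minimum $\theta_*$ of every $E_h$ satisfies*

$$E_h(\theta)-E_h(\theta_*)\ge c\,\|F(\theta)-F(\theta_*)\|^2$$

*near $\theta_*$, for some $c>0$.*

*Proof.* Write $Z=(X,Y)$. The point $\theta_*$ is an interior minimizer on one of the countably many closed rational balls. The minimum $m(Z)$ of $E_h$ on such a ball is locally semiconcave. By Alexandrov's theorem, it has a second-order expansion almost everywhere. At such $Z$, for small $\delta$ and all $\theta$ in the ball,

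$$m(Z)+\nabla m\cdot\delta-C\|\delta\|^2\le m(Z+\delta)\le E_h(\theta)+\partial_ZE_h(\theta)\cdot\delta+C\|\delta\|^2.$$

Taking $\theta=\theta_*$ gives $\nabla m=\partial_ZE_h(\theta_*)$. Put $p=\partial_ZE_h(\theta)-\partial_ZE_h(\theta_*)$ and $\delta=-p/(4C)$. Then $E_h(\theta)-E_h(\theta_*)\ge\|p\|^2/(8C)$ near $\theta_*$. Since $\partial_y\partial_z\ell$ is invertible, the $Y$-components of $p$ have norm at least a constant times $\|F(\theta)-F(\theta_*)\|$. ∎

Take data for which Theorem 1 and Lemma 6 hold.

*Necessity in Theorem 4.* Let $\theta$ be a local minimum of positive error. As in [1], we use the fact that every nearby parameter computing the same function is also a local minimum, and hence critical.

- If a unit is constant, its output weight can be varied and compensated by $v_0$. Then (5) gives $X^TR=0$, which is excluded.
- If a unit has $v=0$, its input weight can be varied. Then $R^Tt(w)$ vanishes on an open set, hence everywhere. Its derivative at $w=0$ again gives $X^TR=0$.
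- If two units have the same weight $w$ up to sign, any small vector can be shifted between their output weights. Hence $w$ is a node.

By Theorem 1, in the last case $R$ has rank one, $w=\pm u_j$ for some $j$, and $A_j$ is nonsingular. This proves assertion 1.

Now let $\theta=\theta_\lambda$. The map $\theta_*\mapsto\theta_\lambda$ is continuous and preserves the error, so $\theta_*$ is a local minimum. No share is zero, by the second item above.

For $m_j\ge2$, move the weights of the copies to $u_j+s\eta_k$, where $\sum_k\lambda_{jk}\eta_k=0$. The error changes by $\frac12s^2Q_j(\eta)+o(s^2)$, with

$$Q_j(\eta)=\sum_k\lambda_{jk}\,\eta_k^TA_j\eta_k.$$

Suppose that $m_+$ of these shares are positive and $m_-$ negative. For the scalar form $\sum\lambda_{jk}a_k^2$, the hyperplane $\sum\lambda_{jk}a_k=0$ is the orthogonal complement of $(1,\dots,1)$, whose square is $1$. The restricted form is therefore nondegenerate of signature $(m_+-1,m_-)$, and $Q_j$ is its tensor product with $A_j$. As $A_j$ is nonsingular, $Q_j\ge0$ holds exactly when unit $j$ satisfies the sign condition, and then $Q_j$ is positive definite.

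*Sufficiency in Theorem 4.* Let $R=re^T$. For a replicated unit, $A_j\ne0$ implies $e\cdot\zeta_j\ne0$. Given $\theta'$ near $\theta_\lambda$, put

$$\zeta_j'=\sum_kv'_{jk},\qquad\lambda'_{jk}=\frac{e\cdot v'_{jk}}{e\cdot\zeta'_j},\qquad u'_j=\sum_k\lambda'_{jk}w'_{jk},\qquad\eta_{jk}=w'_{jk}-u'_j.$$

Let $\theta'_*$ be obtained from $\theta'$ by replacing each replicated group with the unit $(\zeta'_j,u'_j)$. The vectors $d_{jk}=v'_{jk}-\lambda'_{jk}\zeta'_j$ are orthogonal to $e$, and tend to zero as $\theta'\to\theta_\lambda$. We have $F(\theta')-F(\theta'_*)=G_1+G_2$, where

$$G_1=\sum_{j,k}\big(t(w'_{jk})-t(u'_j)\big)d_{jk}^T,\qquad G_2=\sum_{j,k}\lambda'_{jk}\big(t(w'_{jk})-t(u'_j)\big)(\zeta'_j)^T.$$

Here $G_1=o(\|\eta\|)$ and $R\cdot G_1=0$. Since $\sum_k\lambda'_{jk}\eta_{jk}=0$, we have $G_2=O(\|\eta\|^2)$. Taylor's formula and the positive definiteness of the $Q_j$, which is uniform for nearby shares, give $R\cdot G_2\ge c'\|\eta\|^2$ for some $c'>0$.

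Put $\delta=\|F(\theta'_*)-F(\theta_*)\|$. The residual matrix at $\theta'_*$ is $R+O(\delta)$. Convexity of $\ell$ in $z$ and Lemma 6 give

$$E_H(\theta')\ge E_h(\theta_*)+c\,\delta^2+c'\|\eta\|^2-\delta\cdot o(\|\eta\|)\ge E_h(\theta_*)$$

for $\theta'$ close enough to $\theta_\lambda$. This proves Theorem 4. ∎

*Proof of Theorem 3.* For $M=1$, the output weights of copies are automatically proportional. By Theorem 4(1), every local minimum of positive error therefore has the form $\theta_\lambda$. By Theorem 1(3), an irreducible critical point of positive error is a local minimum exactly when its Hessian is positive definite. This settles $H=h$, and Theorem 4(2) settles $H>h$. Finally, $E_H$ is strictly convex in $v_0$, so it has no local maximum, and the remaining critical points are saddles. ∎
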